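# Trial Shares for Streaming LLM Deployment: A Counterexample and a Short Proof of the Repaired Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM provider receives $N$ models over $T$ queries, can keep only $M$ of them live, and can change the live set only $K$ times. The main theorem of Li and Li (ICLR 2026) states that their algorithm `StageRoute` has regret $\mathcal O\big(\sqrt{MKT\log(NT/\delta)}+NT/(MK)\big)$ for this problem. We show that the theorem is false as stated: `StageRoute` can have linear regret at the recommended parameters, under every tie-breaking rule. We then prove the same bound, for all instances of the same model, for a repaired algorithm that admits each high-throughput newcomer on a small trial share of the traffic. The proof uses two elementary lemmas and a telescoping sum, and needs neither LP duality nor Slater's condition. The same method gives a valid bound for the unmodified algorithm.

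## 1 Introduction

LLM services choose among models that differ in quality, price and rate limit, and the list of candidates keeps growing. Li and Li (2026) model this as an online problem with two timescales. A set of at most $M$ models is *deployed* for each of $K$ stages, and each query is *routed* within that set under a cost budget and per-model throughput limits. Their algorithm `StageRoute` makes both decisions optimistically. Their Theorem 1 asserts that

$$
\mathrm{Regret}\le \mathcal O\Big(\sqrt{MKT\log(NT/\delta)}+\frac{NT}{MK}\Big), \tag{1}
$$

and that the regret is $\widetilde{\mathcal O}(N^{1/3}T^{2/3})$ when $K=\Theta(T^{1/3})$ and $M=\Omega(N^{2/3})$. Their argument, the only one we know of, has twelve lemmas. It combines LP sensitivity analysis with a bandits-with-knapsacks analysis of each stage.

Our aim is a simpler proof. **For `StageRoute` itself no proof exists, because both assertions are false.** Optimism can entrust half of a stage's traffic to an untested model and leave no deployed alternative able to take over. We therefore repair the algorithm, keeping the model, the benchmark and the bound. Table 1 compares the results.

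**Table 1.** Regret bounds, with logarithmic factors omitted. Here $\alpha_m$ is the throughput limit of model $m$.

| Algorithm | Regret | Slater's condition | Source |
|---|---|---|---|
| `StageRoute` | $\sqrt{MKT}+NT/(MK)$ (claimed) | used | Li and Li (2026) |
| `StageRoute` | at least $T/16$ on an explicit instance | holds there | Theorem 3 |
| `StageRoute` | $\sqrt{NT}+(T/K)\sum_m\alpha_m$ | used | Theorem 2 |
| `TrialRoute` (repair) | $\sqrt{MKT}+NT/(MK)$ | not used | Theorem 1 |

We make three contributions.

- **Algorithm.** `TrialRoute` retains both optimization programs of `StageRoute`. Its main change is that a newcomer must serve one stage at a small planned share before it can be planned a larger one.
- **A short proof.** We prove (1) and the $\widetilde{\mathcal O}(N^{1/3}T^{2/3})$ rate for `TrialRoute`, with explicit constants and the same bound on budget violation. The only results we import are the Bernstein and Chernoff inequalities.
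- **The original algorithm.** We refute (1) for `StageRoute` and prove a replacement bound.

## 2 System Model

We use the model of Li and Li (2026) and write $M$ for their $M_{\max}$.

**Rounds and Deployment Schedule.** The $T$ rounds form $K$ stages of length $L=T/K$. Stage $k$ starts at $\tau_k=(k-1)L+1$, and $k(t)$ is the stage containing round $t$. The $N$ models have fixed arrival times. The pool available at $\tau_k$ is $\mathcal M_k$, so $\mathcal M_1\subseteq\dots\subseteq\mathcal M_K$. A policy deploys a set $\mathcal D_k\subseteq\mathcal M_k$ of at most $M$ models for the whole of stage $k$.

**Performance and Cost.** Successive plays of model $m$ return i.i.d. reward–cost pairs in $[0,1]\times[c_1,c_2]$, with unknown means $\mu(m)$ and $c(m)$. As in the original analysis, costs are scaled so that $0<c_1\le c_2\le1$.

**Constraints: Budget and Throughput.** The budget is $b$ per query, and model $m$ has a known throughput limit $\alpha_m\in(0,1]$. A *mix* on a set $\mathcal S$ is a probability vector $p$ that is supported on at most $M$ models of $\mathcal S$ and has $p(m)\le\alpha_m$ for all $m$. Let $\mathcal P(\mathcal S)$ be the set of these mixes. In round $t$ the policy chooses $p_t\in\mathcal P(\mathcal D_{k(t)})$ and plays $m_t\sim p_t$.

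**Assumption 1 (Feasibility).** Some $p\in\mathcal P(\mathcal M_1)$ satisfies $c\cdot p\le b$.

**Regret.** The benchmark rate of stage $k$ is

$$
V_k=\max\{\mu\cdot p:\ p\in\mathcal P(\mathcal M_k),\ c\cdot p\le b\}.
$$

Since the pools are nested, $0\le V_1\le\dots\le V_K\le1$. Define

$$
\mathrm{Regret}=\mathbb E\sum_{t=1}^T\big(V_{k(t)}-\mu(m_t)\big),\qquad
\mathrm{Violation}=\mathbb E\sum_{t=1}^T\big(c(m_t)-b\big).
$$

The budget is a long-run constraint, $\mathrm{Violation}=o(T)$. Li and Li state that their violation has the order of their regret, and we prove the corresponding guarantee.

## 3 `TrialRoute`: Stage-Based Deployment with Trial Shares

**The Original Algorithm.** Let $n_t(m)$ be the number of plays of $m$ before round $t$. Let $\bar\mu_t(m)$ and $\bar c_t(m)$ be the empirical means, with arbitrary initial values in $[0,1]$. Put $f(v,n)=\sqrt{\gamma v/n}+\gamma/n$. `StageRoute` uses the reward and cost indices

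$$
u_t=\mathrm{proj}_{[0,1]}\big(\bar\mu_t+2f(\bar\mu_t,n_t+1)\big),\qquad
\ell_t=\mathrm{proj}_{[c_1,c_2]}\big(\bar c_t-2f(\bar c_t,n_t+1)\big),
$$

computed separately for each model. We always take $\gamma\ge1/2$, so an unplayed model has the best possible indices, $1$ and $c_1$.

At $\tau_k$, `StageRoute` computes a *plan* $d_k$ that maximizes $u_{\tau_k}\cdot d$ over $d\in\mathcal P(\mathcal M_k)$ subject to $\ell_{\tau_k}\cdot d\le b$. It deploys the support of $d_k$. In round $t$ it maximizes $u_t\cdot p$ over $p\in\mathcal P(\mathcal D_k)$ subject to $\ell_t\cdot p\le b$. When a program is infeasible, we let it use any mix.

Li and Li write the cap in two ways. One requires exactly $\min(M,|\mathcal M_k|)$ positive weights, and its maximum need not be attained. The other is a mixed-integer program that permits zero weights, and we have stated that one. Our counterexample applies to both. All our results also allow unused slots to be filled arbitrarily.

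**The Repair.** Fix an integer $1\le H\le M$; the default is $H=M$. Call a model *large* if $\alpha_m>1/H$, and call stage $k$ *crowded* if $|\mathcal M_k|>M$. We use the tightest indices seen so far:

$$
U_t=\min_{s\le t}u_s,\qquad C_t=\max_{s\le t}\ell_s .
$$

> **Algorithm 1: `TrialRoute`.** For each stage $k=1,\dots,K$:
>
> **Model Deployment Phase.** If the stage is not crowded, set $F_k=\emptyset$ and deploy all of $\mathcal M_k$. Otherwise:
>
> 1. Let the *trial set* $F_k$ consist of the large models of $\mathcal M_k$ that belong to no earlier trial set. If there are more than $H$, keep any $H$ of them.
> 2. Let $d_k$ solve
> $$\max\{U_{\tau_k}\cdot d:\ d\in\mathcal P(\mathcal M_k),\ C_{\tau_k}\cdot d\le b,\ d=1/H\text{ on }F_k\}.\tag{2}$$
> If (2) is infeasible, take any $d_k\in\mathcal P(\mathcal M_k)$ with $d_k\ge1/H$ on $F_k$. One exists by Lemma 2.
> 3. Deploy the support of $d_k$.
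>
> **Request Routing Phase.** In each round $t$ of the stage, draw $m_t$ from a solution $p_t$ of
> $$\max\{U_t\cdot p:\ p\in\mathcal P(\mathcal D_k),\ C_t\cdot p\le b_t,\ p\ge1/H\text{ on }F_k\}.\tag{3}$$
> Here $b_t=\max\{b,\,C_t\cdot d_k\}$ in a crowded stage, and $b_t=b$ otherwise.

In a crowded stage, $d_k$ is always feasible for (3). In an uncrowded stage, any mix is used if (3) is infeasible. Ties are broken arbitrarily.

**Algorithmic Changes.** There are three changes to `StageRoute`.

1. Trial shares limit how much a plan can rely on an untested model. Some change to deployment is unavoidable, because the counterexample works for every routing rule.
2. The budget $b_t$ keeps the plan feasible throughout its stage. The original routing program can become infeasible when a newcomer turns out to be expensive.
3. The indices are monotone, so their changes telescope.

## 4 Theoretical Results

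### 4.1 Upper Bound

**Theorem 1.** *Let Assumption 1 hold, let $\delta\in(0,1)$, and let $\gamma\ge8\ln(3NT/\delta)$. For every integer $1\le H\le M$, `TrialRoute` satisfies*

$$
\max\{\mathrm{Regret},\ \mathrm{Violation}\}\le25\sqrt{\gamma HKT}+\frac{5NT}{HK}.
$$

With $\gamma=\Theta(\log(NT/\delta))$, the choice $H=M$ gives exactly (1). If $K=\Theta(T^{1/3})$ and $M=\Omega(N^{2/3})$, the choice $H=\min\{M,\lceil N^{2/3}\rceil\}$ gives $\widetilde{\mathcal O}(N^{1/3}T^{2/3})$. The $H$ that minimizes the right-hand side gives both conclusions at once.

**Proof ideas.** The earlier analysis compares the router with the true optimum over the deployed set, which is why it needs dual variables. We compare the router with the plan $d_k$, which the router may always use.

The plan's optimistic value falls only when indices fall. A model with planned share above $1/H$ has completed its trial, so its index is already accurate. Every other model has share at most $1/H$, and its index can fall by at most $1$ over the whole horizon. These models cost at most $L/H$ each, which gives the term $NT/(HK)$. The full proof is in Appendices B.1–B.3.

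The same comparison applies to the original algorithm, with $\alpha_m$ in place of $1/H$.

**Theorem 2.** *Let Assumption 1 hold and take $\gamma$ as in Theorem 1. Suppose that, for some $s\in(0,1]$, every set deployed by `StageRoute` supports a mix $q$ with $c\cdot q\le b-s$. Then the unmodified `StageRoute` satisfies*

$$
\mathrm{Regret}\le\mathcal O\Big(\sqrt{\gamma NT}+\frac{\sqrt\gamma\,\log(2T)}{s}\cdot\frac TK\sum_m\alpha_m\Big).
$$

The hypothesis is Slater's condition for the routing problems. For constant $s$, two parts of the original claim therefore survive.

- For fixed $N$ and $K=\Theta(T^{1/3})$, the regret is $\widetilde{\mathcal O}(T^{2/3})$.
- If the average throughput limit is $\mathcal O(1/M)$, then (1) holds up to logarithmic factors. Indeed, $\sqrt{NT}\le\sqrt{MKT}$ when $N\le MK$, and (1) is trivial otherwise.

### 4.2 Lower Bound

**Theorem 3.** *Let $M,K\ge2$, $\gamma\ge1/2$ and $L\ge\max\{100\gamma,\ 16\ln(2K)\}$. There is an instance with $N=M+K-1$ models, deterministic rewards and a slack budget on which `StageRoute` has $\mathrm{Regret}\ge T/16$, however ties are broken.*

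To contradict (1), take $M=j^2$, $K=j^3$ and $T=j^9$ for a large integer $j$, with $\delta$ constant or inverse polynomial in $T$. Then $K=T^{1/3}$ and $M=\Theta(N^{2/3})$, as Li and Li recommend, and $\gamma=\Theta(\log j)$. Both (1) and $N^{1/3}T^{2/3}$ are $\widetilde{\mathcal O}(T^{7/9})$, whereas the regret is at least $T/16$.

**Where the earlier analysis fails.** Lemma 7 of Li and Li charges discovery to $\lceil N/M\rceil$ stages. That is the least number of stages in which all models could be tried. It does not bound the number of stages actually spent on newcomers. In our instance, every stage after the first is spent on one.

The discovery term in Theorem 1 cannot be improved beyond $NT/(MK)$ by any policy.

**Proposition 4.** *Let $R=\min\{T,\ \max(\lfloor N/2\rfloor,\ L\lfloor N/(2M)\rfloor)\}$. For every policy there is an instance with $N$ models, satisfying Assumption 1, on which $\mathrm{Regret}\ge R/2$ and $\mathrm{Violation}\ge R/4$.*

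For $N\ge2M$, both quantities are therefore $\Omega(\min\{T,NT/(MK)\})$. Taking $N=2\lceil T^{2/3}\rceil$ also recovers the $\Omega(T^{2/3})$ bound in Theorem 2 of Li and Li, whose statement leaves $N$ unrestricted. We do not claim that $T^{2/3}$ is optimal for fixed $N$. Both lower bounds are proved in Appendix C.

## 5 Conclusion

The bound (1) fails for `StageRoute`, because one untested model can be indispensable for a constant fraction of a stage. Trial shares remove this dependence. With them, the full bound follows from counting early plays and summing the changes of monotone indices.

## References

- S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- M. Babaioff, S. Dughmi, R. Kleinberg and A. Slivkins. Dynamic pricing with limited supply. *ACM Transactions on Economics and Computation* 3(1), 2015.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
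- Y. Efroni, N. Merlis, M. Ghavamzadeh and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. *NeurIPS*, 2019.
- Q. Gu, A. Karbasi, K. Khosravi, V. Mirrokni and D. Zhou. Batched neural bandits. arXiv:2102.13028, 2021.
- Y. Huang, Q. Liu and J. Xu. Online LLM selection via constrained bandits with time-varying demand. arXiv:2606.17489, 2026.
- R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- S. Li and J. Li. Near-optimal online deployment and routing for streaming LLMs. *ICLR*, 2026. arXiv:2506.17254.
- A. Taberner-Miller. ParetoBandit: Budget-paced adaptive routing for non-stationary LLM serving. arXiv:2604.00136, 2026.
- B. Tong, D. Korovaitceva, M. Sheshukova, S. Samsonov and J. Komiyama. Accelerating linear bandits with persistent candidate sets. arXiv:2610.13407, 2026.
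- D. Zheng, X. Xu and Y. Yang. Multi-armed bandits with arriving arms: Sequential screening, dynamic regret, and sublinear guarantees. arXiv:2606.09002, 2026.

## Appendix A: Related Work

### A.1 LLM Routing

The closest work is Li and Li (2026). The model, the benchmark, the two optimistic programs and the form of (1) are theirs. Other recent bandit routers handle budgets and service constraints (Huang et al., 2026) or changing prices and quality (Taberner-Miller, 2026). We know of no earlier counterexample to (1) or correction of it. Sending a small share of traffic to a new release is the familiar engineering practice of canary deployment.

### A.2 Multi-armed Bandits

Our ingredients have the following origins.

1. *Optimism under a budget.* The LP with upper reward bounds and lower cost bounds is due to Agrawal and Devanur (2014). The radius $f$, and the kind of estimate reproved in Lemma 1, come from Kleinberg et al. (2008) and Babaioff et al. (2015).
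2. *Monotone indices.* Efroni et al. (2019) bound regret through the total decrease of monotone optimistic estimates. Tong et al. (2026) combine running-minimum indices with a small active set and sampled challengers, refreshed every round.
3. *Arriving arms.* Zheng et al. (2026) screen new arms before these compete with incumbents, and account separately for the delay in admitting them. Their model has no concurrency cap, budget or throughput limits.
4. *Batching.* An additive term proportional to the batch length is familiar from fixed-grid batched bandits, for example Gu et al. (2021).

Splitting plays at a sample threshold is the usual explore-then-commit calculation (Lattimore and Szepesvári, 2020). Mixing with a Slater point (Theorem 2) and hiding one good arm (Proposition 4) are also standard. What we add is the counterexample, and the exchange argument that fits trials under the cap and the throughput limits so that the telescoping sum gains the factor $1/H$.

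## Appendix B: Technical Analysis

### B.1 Concentration Inequality

We use two textbook facts (see Boucheron et al., 2013, Chapter 2).

- **Bernstein.** Let $\bar X$ be the average of $j$ i.i.d. variables in $[0,1]$ with mean $v$. For $x>0$, we have $|\bar X-v|\le\sqrt{2vx/j}+x/j$ with probability at least $1-2e^{-x}$.
- **Chernoff.** A $\mathrm{Bin}(L,q)$ variable is below $qL/2$ with probability at most $e^{-qL/8}$. By stochastic domination, the same holds for the number of successes in $L$ trials that each succeed with conditional probability at least $q$.

**Lemma 1 (Confidence Bounds).** *With probability at least $1-4NTe^{-\gamma/4}$, for all $m$ and all $t\le T+1$, both $u_t(m)-\mu(m)$ and $c(m)-\ell_t(m)$ lie in*

$$
\Big[0,\ 8\sqrt{\gamma/(n_t(m)+1)}\Big].
$$

*On this event, the same holds with $U_t,C_t$ in place of $u_t,\ell_t$.*

*Proof.* Apply Bernstein with $x=\gamma/4$ to the first $j$ rewards and the first $j$ costs of each model, for every $1\le j\le T$, and take a union bound. Write $a=|\bar X-v|$. Since $v\le\bar X+a$ and $\sqrt{2ax/j}\le a/2+x/j$,

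$$
a\le\sqrt{2\bar Xx/j}+a/2+2x/j .
$$

Hence $a\le2f(\bar X,2j)\le2f(\bar X,j+1)$. Each index is therefore on the stated side of its mean, at distance at most $\min\{1,4f(1,j+1)\}\le8\sqrt{\gamma/(j+1)}$. Unplayed models satisfy the claim trivially. Finally, $\mu\le U_t\le u_t$ and $\ell_t\le C_t\le c$. ∎

### B.2 Making Room for Trials

**Lemma 2 (Exchange).** *Let $|\mathcal S|>M$ and $x\in\mathcal P(\mathcal S)$. Let $F\subseteq\mathcal S$ consist of at most $H$ large models, and put $g=\mathbf 1_F/H$. Then some $y\in\mathcal P(\mathcal S)$ satisfies $g\le y\le\max(x,g)$ coordinatewise.*

*Proof.* The vector $w=\max(x,g)$ respects the throughput limits. Let $D$ consist of $F$ and the $M-|F|$ other models of largest weight under $w$.

We claim that the total weight $w(D)$ is at least $1$. If every weight in $D$ is at least $1/H$, then $w(D)\ge M/H\ge1$. Otherwise some model of $D\setminus F$ has weight below $1/H$, and hence so does every model outside $D$. Then $D$ holds $M$ largest weights of $w$, so $w(D)\ge w(\mathrm{supp}\,x)\ge1$.

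Since $g$ has total weight at most $1$, some point $y$ on the segment from $g$ to $w\mathbf 1_D$ has total weight exactly $1$. This $y$ is the required mix. ∎

### B.3 Total Regret Bound: Proof of Theorem 1

Put

$$
\varepsilon=12\sqrt{\gamma H/L},\qquad B=\varepsilon T+NL/H .
$$

Then $\varepsilon T=12\sqrt{\gamma HKT}$. Regret and violation are at most $T$, so we may assume $\varepsilon<1$, that is, $L/H>144\gamma$.

Let $\mathcal E$ be the event that the conclusion of Lemma 1 holds and that every model in a trial set is played at least $L/(2H)$ times during its trial stage. Each model has at most one trial, and (3) gives it probability at least $1/H$ in every round of that trial. By Lemma 1 and Chernoff,

$$
\mathbb P(\mathcal E^c)\le4NTe^{-\gamma/4}+Ne^{-L/(8H)}\le5NTe^{-\gamma/4}\le\delta/T .
$$

On $\mathcal E$, a model with at least $L/(2H)$ plays has both indices within $\varepsilon$ of its means.

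The vectors $U_t$, $C_t$ and $p_t$ are determined before $m_t\sim p_t$ is drawn. Therefore

$$
\begin{aligned}
\mathrm{Regret}&=\mathbb E\Big[\sum_t\big(U_t(m_t)-\mu(m_t)\big)+\sum_t\big(V_{k(t)}-U_t\cdot p_t\big)\Big],\\
\mathrm{Violation}&=\mathbb E\Big[\sum_t\big(c(m_t)-C_t(m_t)\big)+\sum_t\big(C_t\cdot p_t-b\big)\Big].
\end{aligned}\tag{4}
$$

Every summand is at most $1$, so $\mathcal E^c$ contributes at most $2$ to each line. From now on we work on $\mathcal E$.

**Step 1: Estimation error.** Each model is played at most $\lceil L/(2H)\rceil\le L/H$ times before its indices are accurate to within $\varepsilon$. Thus the first sum in each line of (4) is at most $B$.

**Step 2: The plan is as good as the previous benchmark.** In an uncrowded stage, a mix attaining $V_k$ is feasible for (3). Such a stage contributes at most $0$ to both second sums. If no stage is crowded, the theorem follows. Otherwise $N>M\ge H$.

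Call stage $k$ *regular* if stage $k-1$ is crowded and $|F_{k-1}|<H$. Every other crowded stage is either the first crowded stage or follows a trial set of size $H$. Trial sets are disjoint, so there are at most $1+N/H\le2N/H$ such stages. They contribute at most $2NL/H$ to each second sum.

Now let $k$ be regular. Every large model of $\mathcal M_{k-1}$ has had its trial, so $F_k$ is disjoint from $\mathcal M_{k-1}$. The members of $F_k$ are therefore unplayed and have indices $1$ and $c_1$.

Apply Lemma 2 with $\mathcal S=\mathcal M_k$, $F=F_k$ and a mix $x\in\mathcal P(\mathcal M_{k-1})$ attaining $V_{k-1}$. Since $x$ vanishes on $F_k$, the resulting $y$ equals $1/H$ on $F_k$ and is at most $x$ elsewhere. Passing from $x$ to $y$ only moves weight to models with the best possible indices, so

$$
U_{\tau_k}\cdot y\ge U_{\tau_k}\cdot x\ge V_{k-1},\qquad C_{\tau_k}\cdot y\le C_{\tau_k}\cdot x\le b .
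$$

Thus $y$ is feasible for (2). It follows that $U_{\tau_k}\cdot d_k\ge V_{k-1}$ and $C_{\tau_k}\cdot d_k\le b$.

The plan $d_k$ is feasible for (3), and the indices are monotone. So in every round $t$ of the stage,

$$
V_{k-1}-U_t\cdot p_t\le(U_{\tau_k}-U_{\tau_{k+1}})\cdot d_k,\qquad
C_t\cdot p_t-b\le(C_{\tau_{k+1}}-C_{\tau_k})\cdot d_k .\tag{5}
$$

**Step 3: Telescoping.** Let $\Delta_k\ge0$ denote either of the two index changes in (5). For each model, $\sum_k\Delta_k(m)\le1$.

Suppose that $k$ is regular and $d_k(m)>1/H$. Then $m$ is large and lies outside $F_k$. Also $|F_k|<H$, since otherwise $F_k$ would carry all the weight of $d_k$. By the rule for choosing $F_k$, model $m$ has already had its trial, and so $\Delta_k(m)\le\varepsilon$.

Separating these models from those with $d_k(m)\le1/H$ gives

$$
L\sum_{k\text{ regular}}\Delta_k\cdot d_k\ \le\ L\sum_{k=1}^K\Big(\varepsilon+\frac1H\sum_m\Delta_k(m)\Big)\ \le\ B .
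$$

Replacing $V_{k-1}$ by $V_k$ in (5) costs at most $L\sum_{k\ge2}(V_k-V_{k-1})\le L\le NL/H$ in total.

Adding the three steps, each line of (4) is at most

$$
2B+\frac{3NL}{H}+2=24\sqrt{\gamma HKT}+\frac{5NT}{HK}+2 .
$$

Since $\gamma>4$, the final $2$ is at most $\sqrt{\gamma HKT}$. ∎

### B.4 The Unmodified Algorithm: Proof of Theorem 2

Use the first line of (4) with $u_t$ in place of $U_t$. Failure of the event in Lemma 1 contributes at most $2$, so we work on that event. By Cauchy–Schwarz, the first sum is at most

$$
\sum_m\sum_{j=1}^{n_{T+1}(m)}8\sqrt{\gamma/j}\le16\sqrt{\gamma NT}.
$$

A mix attaining $V_k$ is feasible for the deployment program. Hence $u_{\tau_k}\cdot d_k\ge V_k$ and $\ell_{\tau_k}\cdot d_k\le b$.

For a round $t$ of stage $k$, put $\eta=|(\ell_t-\ell_{\tau_k})\cdot d_k|$ and $\theta=\eta/(\eta+s)$. Let $q$ be the assumed mix on $\mathcal D_k$. Then $(1-\theta)d_k+\theta q$ is a mix on $\mathcal D_k$, and its $\ell_t$-cost is at most $(1-\theta)(b+\eta)+\theta(b-s)=b$. It is feasible for the router, so $u_t\cdot p_t\ge u_t\cdot d_k-\eta/s$. Using $d_k(m)\le\alpha_m$, we obtain

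$$
V_k-u_t\cdot p_t\le\sum_m\alpha_m\Big(|u_t(m)-u_{\tau_k}(m)|+\tfrac1s|\ell_t(m)-\ell_{\tau_k}(m)|\Big).
$$

The second sum in (4) is therefore at most $(1+1/s)\,GL\sum_m\alpha_m$, where $G$ bounds the total variation of any one index over the horizon.

It remains to bound $G$. The $j$th observation moves an empirical mean by at most $1/j$. By subadditivity of the square root, it raises the radius $f$ by at most $\sqrt\gamma/j$. So it raises $u$, or lowers $\ell$, by at most $(1+2\sqrt\gamma)/j$. An index stays in $[0,1]$, so its total movements in the two directions differ by at most $1$. We may thus take

$$
G=1+2(1+2\sqrt\gamma)(1+\ln T). \qquad ∎
$$

## Appendix C: Lower Bounds

### C.1 Proof of Theorem 3

**Step 1: The instance.** Every play costs $1/2$ and $b=1$, so the budget never binds. Rewards are deterministic. There are two kinds of model.

- There are $M-1$ *specialists*, available from the start. Each has reward $1$ and limit $\frac1{2(M-1)}$.
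- There are $K$ *generalists* $g_1,\dots,g_K$, each with limit $\frac12+\frac1{2M}$. Model $g_k$ arrives at $\tau_k$. The reward of $g_1$ is $1/2$, and the others have reward $0$.

The specialists can carry at most half of the traffic, so every mix has reward at most $3/4$. Together with $g_1$ they attain this value. Hence $V_k=3/4$ for all $k$.

**Step 2: The deployment is forced.** Suppose that each of $g_1,\dots,g_{k-1}$ has been played at least $L/4\ge25\gamma$ times before stage $k$. Their reward indices are then at most

$$
\tfrac12+2f(\tfrac12,25\gamma)=\tfrac12+\tfrac2{\sqrt{50}}+\tfrac2{25}<1 .
$$

The specialists and the unplayed model $g_k$ have index $1$, and their limits sum to $1+\frac1{2M}$. So the optimal plans are exactly the mixes on these $M$ models. Each of their limits exceeds $\frac1{2M}$, so every such mix gives positive weight to all $M$ of them.

Under either form of the cap and any tie-breaking, $\mathcal D_k$ therefore consists of the specialists and $g_k$. Every mix on this set gives $g_k$ probability at least $1/2$. By Chernoff, $g_k$ is then played at least $L/4$ times, except with conditional probability at most $e^{-L/16}\le1/(2K)$.

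**Step 3: Summing over the horizon.** The hypothesis of Step 2 is vacuous for $k=1$. By induction and a union bound, with probability at least $1/2$ all $K$ deployments are as described. On that event, $\mu\cdot p_t\le1/2$ throughout stages $2,\dots,K$. Since $\mu\cdot p_t\le3/4$ always,

$$
\mathrm{Regret}=\mathbb E\sum_t\big(\tfrac34-\mu\cdot p_t\big)\ge\frac12\cdot\frac{(K-1)L}{4}\ge\frac T{16}. \qquad ∎
$$

### C.2 Proof of Proposition 4

Let all $N$ models be available from the start with limit $1$, and let $b=1/2$. One uniformly random model always returns the reward–cost pair $(1,1/2)$. The others always return $(0,1)$. Then $V_k=1$ and $\mathrm{Violation}=\mathrm{Regret}/2$.

Fix the policy's random seed and consider the run in which it always observes $(0,1)$. It plays one model per round and at most $M$ distinct models per stage. It therefore plays at most $N/2$ distinct models in the first $R$ rounds.

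With probability at least $1/2$, the good model is not among them. In that case the actual run agrees with this one for $R$ rounds and earns nothing in them. The regret averaged over the position of the good model is thus at least $R/2$, so some position gives regret at least $R/2$. ∎
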